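\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dc}{\delta_{\mathrm{CPT}}}

\title{A Short Proof of Identification in\\ Conditional Triple Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Leventer (2025) showed that the difference of two covariate-adjusted difference-in-differences equals a causal effect plus a bias, and that averaging both over one covariate distribution removes the bias. This note proves both theorems, under both treatment assignment mechanisms, from two equations. Each outcome is measured from the unit's own untreated outcome, which makes the never-eligible units drop out. The proof imputes no counterfactual and needs no auxiliary lemma. It also gives the bias formula under a weaker no-anticipation assumption.
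\end{abstract}

Without covariates, a triple difference-in-differences (TDID) is the difference of two difference-in-differences (DID), and any trend bias they share cancels \citep{olden}. \citet{leventer} showed that this fails with covariates. Even if two groups have the same trend bias at every covariate value, each group averages it over its own covariate distribution, and the two averages need not agree. Theorem 1 of that paper gives the resulting bias. Theorem 2 shows that using the first group's distribution in both averages recovers a causal estimand. This note gives a simpler proof of the two theorems.

The original proof rests on a lemma that identifies treatment effects, or their difference across groups, at each covariate value. To prove the lemma, one solves the trend assumption for the missing counterfactual mean, replaces potential outcomes by observed ones, and substitutes into the definition of the conditional effect. A further identity handles a group that receives no treatment. Each theorem is then derived once for each assignment mechanism.

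The proof here starts from the form of the bias term: it is the TDID estimand itself, computed on untreated outcomes. The estimand minus the bias is therefore the TDID of $Z_t=Y_t-Y_t(0)$, the effect that a unit actually experiences. This variable is zero for every never-eligible unit. Covariate adjustment within a group only reweights such units, so it has no effect on $Z_t$. What remains is a plain mean among eligible units, which is the target.

This removes the imputation step, the lemma, and the separate derivations for the two mechanisms. The bias formula no longer passes through conditional treatment effects at all. In particular, the lemma has not simply been absorbed into the argument: Appendix \ref{sec:example} gives a model in which its conclusion fails at every covariate value, while the proof below still applies.

Several other papers study TDID with covariates. \citet{akbari}, \citet{ortiz} and \citet{liu} identify the effect when one group is treated, and \citet{caron} compares effects when both are. Like Leventer, \citet[Theorem 1]{akbari} identify the conditional effect first and then average it. Closest to this note are \citet[Propositions 3.1--3.3]{zhang}, who already treat both designs with one identity: a group's DID is its treatment effect plus its trend bias. They state the two-period identity without covariates. Applying it at each covariate value and integrating is again the route through conditional effects. The same decomposition underlies \citet{rambachan}, and \citet{arora} records it for a single covariate-adjusted DID.\footnote{The step-by-step comparison in this note is with the proof in \citet{leventer}. For the other recent papers I rely on their main texts and have not examined their appendices.}

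Neither that decomposition nor the splitting $Y_t=Y_t(0)+Z_t$ is new. The splitting is the textbook argument for selection bias \citep[Chapter 2]{angrist}, and \citet{dcdh} use it for fixed effects regressions. The contribution is to apply it before any identifying assumption, so that the intermediate identification result becomes unnecessary. The theorems are elementary, and the saving is accordingly modest in absolute length.

Section \ref{sec:setup} fixes notation, Section \ref{sec:identification} states the assumptions and theorems, and Section \ref{sec:conclusion} draws some consequences of the proof. The proofs are in Appendix \ref{sec:proofs}.

\section{Notation and Setup}\label{sec:setup}

The setting is that of \citet{leventer}. A unit is observed in periods $t\in\{1,2\}$. It has a group $G\in\{a,b\}$, an eligibility date $E\in\{2,\infty\}$, and time-invariant covariates $X$ with support $\mathcal{X}$. Nobody is treated in period 1, and $W_2\in\{0,1\}$ records treatment in period 2. Treatment reaches the eligible units of either one group or both.

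\begin{assumption}[Assignment]\label{A.assign}
One of the following holds: (i) $W_2=1_{\{E=2,\,G=a\}}$; (ii) $W_2=1_{\{E=2\}}$.
\end{assumption}

\noindent
The potential outcomes $Y_t(0)$ and $Y_t(1)$ are indexed by period-2 treatment. Consistency means that the observed outcome is $Y_t=Y_t(W_2)$. Means among the eligible units of group $g$ are abbreviated as
$$\E_g[\,\cdot\,]=\E[\,\cdot\mid G=g,E=2].$$

\section{Identification}\label{sec:identification}

The estimands, assumptions and theorems in this section are all due to \citet{leventer}. As is implicit there, potential outcomes have finite means, and so do the conditional DIDs that each theorem averages.

\subsection{Estimands}

The average treatment effect on the treated (ATT) of group $g$, and its conditional version, are
$$ATT(g)=\E_g[Y_2(1)-Y_2(0)],\qquad CATT(g,x)=\E_g[Y_2(1)-Y_2(0)\mid X=x].$$
The conditional DID of group $g$ is
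\begin{equation}\label{eq:D}
D(g,x)=\E_g[Y_2-Y_1\mid X=x]-\E[Y_2-Y_1\mid G=g,E=\infty,X=x].
\end{equation}
The same contrast on untreated outcomes is the bias in conditional parallel trends,
\begin{equation}\label{eq:delta}
\begin{split}
\dc(g,x)={}&\E_g[Y_2(0)-Y_1(0)\mid X=x]\\
&-\E[Y_2(0)-Y_1(0)\mid G=g,E=\infty,X=x].
\end{split}
\end{equation}

\subsection{Identification Assumptions}

Each assumption is imposed for every $g\in\{a,b\}$ and $x\in\mathcal{X}$.

\begin{assumption}[No Anticipation]\label{A.noant}
$\E_g[Y_1\mid X=x]=\E_g[Y_1(0)\mid X=x]$.
\end{assumption}

\begin{assumption}[Common Trend Bias]\label{A.bias}
$\dc(a,x)=\dc(b,x)$. The common value is written $\dc(x)$.
\end{assumption}

\begin{assumption}[Overlap]\label{A.overlap}
$0<P(G=g,E=e\mid X=x)<1$ for $e\in\{2,\infty\}$.
\end{assumption}

\noindent
By Bayes' rule and overlap, the law of $X$ in each of the four $(G,E)$ cells has a positive density with respect to the marginal law of $X$. The four laws thus have the same null sets, and a conditional mean from one cell can be averaged over another. Identities in $x$ are understood up to these null sets.

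\subsection{Identification Results}

In the first theorem, each group's DID is averaged over that group's own eligible units.

\begin{theorem}[\citealp{leventer}]\label{thm:1}
Under Assumptions \ref{A.assign}--\ref{A.overlap},
$$\E_a[D(a,X)]-\E_b[D(b,X)]=\tau_{\mathrm{T}1}+\underbrace{\E_a[\dc(X)]-\E_b[\dc(X)]}_{\mathrm{bias}},$$
where $\tau_{\mathrm{T}1}=ATT(a)$ under mechanism (i), and $\tau_{\mathrm{T}1}=ATT(a)-ATT(b)$ under mechanism (ii).
\end{theorem}

\noindent
In the second, both are averaged over the eligible units of group $a$, and no bias remains.

\begin{theorem}[\citealp{leventer}]\label{thm:2}
Under Assumptions \ref{A.assign}--\ref{A.overlap},
$$\E_a[D(a,X)]-\E_a[D(b,X)]=\tau_{\mathrm{T}2},$$
where $\tau_{\mathrm{T}2}=ATT(a)$ under mechanism (i), and $\tau_{\mathrm{T}2}=\E_a[CATT(a,X)-CATT(b,X)]$ under mechanism (ii).
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

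Both theorems come from subtracting \eqref{eq:delta} from \eqref{eq:D} and averaging. The three remarks below are not needed for the proofs.

\begin{remark}[Weaker assumptions]\label{rem:weak}
The proof of Theorem \ref{thm:1} uses Assumption \ref{A.noant} only through its average, $\E_g[Y_1-Y_1(0)]=0$. Anticipation is thus allowed if it averages to zero within each group. That proof uses Assumption \ref{A.bias} only to write $\dc(x)$ for $\dc(g,x)$. Theorem \ref{thm:2} needs the conditional form of Assumption \ref{A.noant} only for group $b$, where it is automatic under mechanism (i).
\end{remark}

\begin{remark}[Partial take-up]
Equation \eqref{eq:avg} in Appendix \ref{sec:proofs} holds for any assignment that leaves never-eligible units untreated. Let $\pi_g=\E_g[W_2]$. The right side of \eqref{eq:avg} is then $\pi_g\,\E_g[Y_2(1)-Y_2(0)\mid W_2=1]$, read as zero if $\pi_g=0$. The two mechanisms are the cases $(\pi_a,\pi_b)=(1,0)$ and $(1,1)$.
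\end{remark}

\begin{remark}[When the bias vanishes]
If $X$ has the same law among the eligible units of both groups, the bias is zero. Otherwise, choose a set $A$ to which the two laws give different probabilities, and let $Y_1(0)=Y_1(1)=0$ and $Y_2(0)=Y_2(1)=1_{\{E=2,\,X\in A\}}$. Assumptions \ref{A.noant} and \ref{A.bias} hold with $\dc(x)=1_{\{x\in A\}}$, and the bias is not zero. So the bias vanishes for all admissible outcomes exactly when the two laws agree.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Akbari et~al.(2025)]{akbari}
Akbari, S., Kiyavash, N., \& Ghassami, A. (2025). Semiparametric triple difference estimators. arXiv:2502.19788.

\bibitem[Angrist and Pischke(2009)]{angrist}
Angrist, J. D., \& Pischke, J.-S. (2009). \emph{Mostly harmless econometrics: An empiricist's companion}. Princeton University Press.

\bibitem[Arora(2026)]{arora}
Arora, P. (2026). When covariates mask pre-trends. arXiv:2611.03079.

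\bibitem[Caron(2025)]{caron}
Caron, L. (2025). Triple difference designs with heterogeneous treatment effects. arXiv:2502.19620.

\bibitem[de~Chaisemartin and D'Haultf{\oe}uille(2020)]{dcdh}
de Chaisemartin, C., \& D'Haultf{\oe}uille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review}, 110(9), 2964--2996.

\bibitem[Leventer(2025)]{leventer}
Leventer, D. (2025). Conditional triple difference-in-differences. arXiv:2502.16126. (Mechanisms (i) and (ii) are labeled in the opposite order in the version dated February 26, 2025.)

\bibitem[Liu(2026)]{liu}
Liu, Y. (2026). Matched triple-differences: A framework for covariate adjustment. arXiv:2610.04223.

\bibitem[Olden and M{\o}en(2022)]{olden}
Olden, A., \& M{\o}en, J. (2022). The triple difference estimator. \emph{The Econometrics Journal}, 25(3), 531--553.

\bibitem[Ortiz-Villavicencio and Sant'Anna(2025)]{ortiz}
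Ortiz-Villavicencio, M., \& Sant'Anna, P. H. C. (2025). Better understanding triple differences estimators. arXiv:2505.09942.

\bibitem[Rambachan and Roth(2023)]{rambachan}
Rambachan, A., \& Roth, J. (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies}, 90(5), 2555--2591.

\bibitem[Zhang et~al.(2026)]{zhang}
Zhang, J., Qin, T., \& Xu, Y. (2026). Triple differences in political science: Effect modification, causal moderation, and negative control. arXiv:2612.34049.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

The only tools are linearity and the law of iterated expectations.

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $Z_t=Y_t-Y_t(0)$. By consistency, $Z_t=W_2\,(Y_t(1)-Y_t(0))$, which is zero when $E=\infty$. Subtracting \eqref{eq:delta} from \eqref{eq:D} therefore leaves a single term:
\begin{equation}\label{eq:sub}
D(g,x)-\dc(g,x)=\E_g[Z_2-Z_1\mid X=x].
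\end{equation}
Apply $\E_g$ to both sides. Since $\E_g[Z_1]=0$ by Assumption \ref{A.noant},
\begin{equation}\label{eq:avg}
\E_g[D(g,X)]-\E_g[\dc(g,X)]=\E_g[Z_2].
\end{equation}
The right side is $ATT(g)$ if the eligible units of group $g$ are treated, and zero if they are not. Subtract \eqref{eq:avg} for $g=b$ from \eqref{eq:avg} for $g=a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By Assumption \ref{A.bias}, the same function $\dc(x)$ serves for both groups. By \eqref{eq:avg}, $D(a,X)-\dc(X)$ has $\E_a$-mean $ATT(a)=\E_a[CATT(a,X)]$. By \eqref{eq:sub} and Assumption \ref{A.noant}, $D(b,x)-\dc(x)=\E_b[Z_2\mid X=x]$, which is zero under (i) and $CATT(b,x)$ under (ii). Subtract the $\E_a$-mean of the second function from that of the first, and $\dc$ cancels.
\end{proof}

All the means above are finite. The right side of \eqref{eq:sub} is a conditional mean of an integrable variable, so $\dc(g,X)$ is $\E_g$-integrable whenever $D(g,X)$ is. In Theorem \ref{thm:2}, the case $g=a$ shows that $\dc(X)$, and hence $D(b,X)-\dc(X)$, is $\E_a$-integrable.

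\section{An Example}\label{sec:example}

This example separates the proof above from one that first identifies conditional effects. Give each $(G,E)$ cell probability $1/4$. Let $X$ be binary, with $P(X=1\mid G,E)$ equal to $3/4$ in group $a$ and $1/4$ in group $b$, so that overlap holds. Assign treatment by mechanism (i). For a constant $c$, set
$$Y_1(0)=0,\qquad Y_2(0)=1_{\{E=2\}}X,\qquad Y_1(1)=c\,(X-\tfrac34),\qquad Y_2(1)=Y_2(0)+1.$$
Then $\dc(a,x)=\dc(b,x)=x$ and $CATT(a,x)=ATT(a)=1$, while
$$D(a,x)=x+1-c\,(x-\tfrac34),\qquad D(b,x)=x.$$

\subsection{Case 1. No anticipation}

Let $c=0$, so that all four assumptions hold. The left side of Theorem \ref{thm:1} is $\frac74-\frac14=\frac32$, the sum of the effect $1$ and the bias $\frac34-\frac14$. The left side of Theorem \ref{thm:2} is $\frac74-\frac34=1$.

\subsection{Case 2. Anticipation that averages to zero}

Let $c\neq0$. Assumption \ref{A.noant} now fails in group $a$, and
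$$D(a,x)-D(b,x)=1-c\,(x-\tfrac34)\neq CATT(a,x)\qquad\text{for both }x=0\text{ and }x=1.$$
Equality here is the conclusion of the auxiliary lemma in \citet{leventer}, so no proof through that identity covers this model. Yet $\E_a[Z_1]=c\,\E_a[X-\frac34]=0$, and $Z_1=0$ in group $b$. By Remark \ref{rem:weak}, both proofs in Appendix \ref{sec:proofs} still apply. Direct calculation agrees: the two left sides are again $\frac32$ and $1$.

\end{document}
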